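# Sharp Thresholds for Learning Differentiability with Generalized Spectral Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized spectral kernels were introduced to make the differentiability of a Gaussian process learnable, and to need fewer components than spectral mixture kernels. Every such family is dense, so both advantages depend on how many components it takes to imitate a different smoothness. We determine that number. A Matérn field of smoothness $\nu$ is observed on a grid of $n$ points in $[0,1]^d$. It is modelled by $K$ components of smoothness $\alpha\ne\nu$, with free weights, frequencies and anisotropies. Below a threshold in $K$, one test rejects the whole family. Above it, the family contains a kernel that no test can tell from the truth. The threshold is $\log^2 n/(2\pi^2d)$ for spectral mixture kernels, half of this for Matérn components with $\alpha>\nu$, and $n^{1-\alpha/\nu+o(1)}$ for $\alpha<\nu$. The sharp constants rest on a sign count for Student-$t$ mixtures. The same count gives an exact result: for a target that is a scale mixture of the component kernel, frequencies and anisotropy never reduce the best spectral error.

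## 1 Introduction

Spectral kernels let a Gaussian process (GP) learn its covariance from data. The *spectral mixture kernels* of Wilson and Adams (2013) are sums of cosines multiplied by squared exponential kernels. Kom Samo and Roberts (2015) replaced the squared exponential by a general modulating kernel, which we call the *window*. They argued that Matérn windows make the degree of differentiability learnable and reach a given accuracy with fewer parameters. Their evidence for the saving was experimental.

These claims are in tension with density. Each window yields a dense family of stationary kernels (Kom Samo and Roberts, 2015; Shen et al., 2019). On a finite dataset, any window can therefore imitate any smoothness if it has enough components. The question is how many.

**Related work**

Smoothness is consistently estimable within the Matérn model (Loh, 2015; Korte-Stapff et al., 2024). In a fixed sum of Matérn kernels, it is set by the roughest term (Chen et al., 2023). These results do not cover a growing number of components.

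Wilson and Adams (2013) observed that a few Gaussian components can fit Matérn data well, while Huang and Hua (2026) argue that many may be needed. Tronarp et al. (2018) approximate Matérn kernels by sums of squared exponentials, and Bolin et al. (2024) give rational approximations with root-exponential error.

The sharpest related result we know is *Sharp Gaussian Approximation on the Line* (2026). It proves a conjecture of Braess and Hackbusch (2005) on exponential sums, and obtains sharp counts for approximating Matérn profiles by Gaussians. Our main theorems concern the law of the data, and they cover cosine modulation and Matérn windows.

For independent samples from Gaussian location mixtures, the number of components needed for statistical indistinguishability is the *statistical degree* of Polyanskiy and Wu (2020). Ma et al. (2024) determine it up to constant factors for several classes.

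Our main contribution is to find the corresponding number for spectral kernels, when the data come from a Matérn field of smoothness $\nu$.

| Window | Threshold for the number of components |
|---|---|
| Squared exponential | $(1+o(1))\log^2 n/(2\pi^2d)$ |
| Matérn, $\alpha>\nu$ | $(1+o(1))\log^2 n/(4\pi^2d)$ |
| Matérn, $\alpha=\nu$ | $1$ |
| Matérn, $\alpha<\nu$ | $n^{1-\alpha/\nu+o(1)}$ |

Section 2.1 sets up the problem. Section 2.2 shows that frequencies do not help to approximate scale mixtures. Sections 2.3 and 2.4 treat windows that are smoother and rougher than the data, and section 3 discusses what remains open. Full proofs are in the appendix.

## 2 Counting Spectral Components

### 2.1 Intuition and Background

We use angular frequencies, so a spectral density $f$ has kernel $\int e^{i\xi^T\tau}f(\xi)\,d\xi$. Put
$$\phi_p(s)=(1+s)^{-p},\qquad \phi_\infty(s)=e^{-s}.$$
For $0<\alpha\le\infty$, let $h_\alpha$ be the kernel on $\mathbb R^d$ with $h_\alpha(0)=1$ and spectral density proportional to $\phi_{\alpha+d/2}(|\xi|^2)$. It is the Matérn kernel of smoothness $\alpha$, or the squared exponential kernel if $\alpha=\infty$. Its radial profile is independent of $d$ and decays at least exponentially.

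**Definition 1.** $\mathcal G_K(\alpha)$ is the set of kernels
$$k(\tau)=\sum_{j=1}^K\sigma_j^2\,h_\alpha(A_j\tau)\cos(\omega_j^T\tau),$$
with $\sigma_j\ge0$, $\omega_j\in\mathbb R^d$ and $A_j$ invertible.

Kom Samo and Roberts take $A_j$ diagonal. Our lower bounds allow all $A_j$, and our constructions use only multiples of the identity.

Let $P_k$ be the law of a mean zero GP $X$ with kernel $k$ on the grid $\{1/m,\dots,1\}^d$, which has $n=m^d$ points. The true kernel is $h_\nu$, with $0<\nu<\infty$. We fix $d,\nu,\alpha$ and let $m\to\infty$.

**Definition 2.** A sequence $K=K_n$ is *sufficient* if
$$\inf_{k\in\mathcal G_K(\alpha)}\mathrm{TV}(P_{h_\nu},P_k)\to0,$$
where TV is total variation distance. It is *insufficient* if there are events $E_n$ with
$$P_{h_\nu}(E_n)\to1\quad\text{and}\quad\sup_{k\in\mathcal G_K(\alpha)}P_k(E_n)\to0.$$

For $\alpha>\nu$, the window matters through the half-angle $a$ of the sector in which its radial spectral density is analytic and decays:
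$$a=\begin{cases}\pi/2,&\alpha<\infty,\\ \pi/4,&\alpha=\infty,\end{cases}\qquad c_\alpha:=\frac1{8\pi a}.$$

A heuristic explains the constant. The data contain about $e^{dv}$ Fourier coefficients at frequencies of size $e^v\le m$. They determine the spectral density there to relative precision $e^{-dv/2}$. A geometric progression of scales, with $N$ components per unit of $v$, leaves a ripple of relative size about $e^{-2\pi aN}$. Equating the two and integrating $N$ over $0\le v\le\log m$ gives $c_\alpha\log^2n/d$. The difficulty is to show that no use of the remaining parameters does better.

### 2.2 The Role of Frequencies

Fix $1/2<p\le\infty$. A *scale mixture* is a function of one real variable
$$F(\xi)=\int_{(0,\infty)}\phi_p(t\xi^2)\,\mu(dt),\qquad\mu\ge0,$$
that is finite for $\xi\ne0$. Its *atoms* are those of $\mu$. A *$K$-sum* is a function
$$G(\xi)=\sum_{j=1}^Kw_j\big[\phi_p(t_j(\xi-\omega_j)^2)+\phi_p(t_j(\xi+\omega_j)^2)\big],$$
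with $t_j>0$ and $w_j,\omega_j\in\mathbb R$.

**Theorem 1.** *Let $F$ be a scale mixture and $G$ a $K$-sum. There are no points $0<\xi_0<\dots<\xi_{2K}$ such that*
$$(-1)^i(F-G)(\xi_i)<0\quad\text{for all }i.$$
*The same holds for the $2T$-periodizations of $F$ and $G$, at points of $(0,T)$ where they are finite.*

*Proof.* Sketch: $F-G$ is the boundary value of a potential in a half-plane. Each region of constant sign contains a pole, and planarity forces too many regions. See Appendix A. ∎

For Gaussians, sign counts via the heat equation are known (Kalai et al., 2010). For finite $p$ we use the potentials of Weinstein (1953). Counting boundary sign changes through the nodal regions of an extension is an idea used, for example, by Frank and Lenzmann (2013).

**Theorem 2.** *Let $f$ be the spectral density of $\int h_\alpha(\gamma\tau)\,\mu(d\gamma)$, where $\mu$ is a finite positive measure on $(0,\infty)$. Let $g$ be the spectral density of some $k\in\mathcal G_K(\alpha)$. For each unit vector $\theta$ there is a kernel*
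$$k^*(\tau)=\sum_{j=1}^K\sigma_j^2h_\alpha(\gamma_j\tau),\qquad\gamma_j>0,\tag{1}$$
*whose spectral density at $r\theta$ lies between $f(r\theta)$ and $g(r\theta)$ for every $r>0$.*

*Consequently, let $\ell\ge0$ be measurable, and suppose that $\ell(|\xi|,y)$ does not decrease as $y$ moves away from $f(\xi)$. Then some kernel of the form (1) has loss at most $\int\ell(|\xi|,g(\xi))\,d\xi$.*

*Proof.* See Appendix B. ∎

**Examples:** The losses include the $L^1$, $L^2$ and Hellinger distances between spectral densities, and the Whittle divergence $\int(f/g-1-\log(f/g))$. The targets include $h_\nu$ for every $\nu<\alpha$. For $\alpha=\infty$ they also include the rational quadratic and powered exponential kernels.

### 2.3 Smoother Windows

**Theorem 3.** *Let $\nu<\alpha\le\infty$ and $0<\varepsilon<1$. Then $K\le(1-\varepsilon)c_\alpha\log^2n/d$ is insufficient, and $K\ge(1+\varepsilon)c_\alpha\log^2n/d$ is sufficient.*

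*Proof.* Sketch: For insufficiency, we add a detectable oscillation to the true spectral density while keeping it a scale mixture. A kernel that fits the data must cross the perturbed density at every oscillation, which Th. 1 forbids. For sufficiency, we interpolate the spectral density and bound the error by a Blaschke product. See Appendices C and D. ∎

**Differentiability:** Below the threshold, the data rule out the wrong smoothness. Take any prior on $\mathcal G_K(\alpha)$, and consider the ratio of its marginal likelihood to that of $h_\nu$. Under $P_{h_\nu}$, its expectation on $E_n$ is at most $\sup_kP_k(E_n)$, so it tends to zero in probability. Above the threshold, any estimator of smoothness that is consistent under $h_\nu$ also converges to $\nu$ along a sequence of kernels of smoothness $\alpha$.

**Noise:** In one dimension, observation noise changes only the constant.

**Proposition 4.** *Let $d=1$ and $\nu<\alpha\le\infty$. Add independent $N(0,\varsigma^2)$ noise to the observations under every kernel, with $\varsigma>0$ fixed. Then Th. 3 holds with $c_\alpha$ multiplied by*
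$$4\int_0^1\min\{x/2,\;1-(2\nu+\tfrac12)x\}_+\,dx.$$
*For $\nu\ge1/4$ this factor is $2/((2\nu+1)(4\nu+1))$.*

*Proof.* See Appendix E. ∎

**Uniform error:** The same tools count the components needed to approximate the kernel itself.

**Proposition 5.** *Let $\nu<\alpha\le\infty$. As $\delta\to0$, the least $K$ for which some $k\in\mathcal G_K(\alpha)$ satisfies $|k-h_\nu|\le\delta$ is*
$$(1+o(1))\,\frac{c_\alpha}{\nu}\log^2(1/\delta).$$
*This holds whether the bound is required on the unit ball or on all of $\mathbb R^d$.*

*Proof.* See Appendix F. ∎

We claim no novelty for this constant in the case of unmodulated Gaussians, for which see *Sharp Gaussian Approximation on the Line* (2026).

### 2.4 Rougher Windows

A rough window leaks power into high frequencies. Its components must be spectrally narrow to hide the leak, so many frequencies are needed.

**Theorem 6.** *Let $0<\alpha<\nu$ and $0<\varepsilon<1-\alpha/\nu$. Then $K\le n^{1-\alpha/\nu-\varepsilon}$ is insufficient, and $K\ge n^{1-\alpha/\nu+\varepsilon}$ is sufficient.*

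*Proof.* See Appendix G. ∎

## 3 Conclusion

For Matérn data, both advantages proposed by Kom Samo and Roberts now have a precise form. The correct window saves a factor of order $\log^2n$ over spectral mixture kernels. Every Matérn window that is too smooth saves a factor of two asymptotically. A window that is too rough loses a power of $n$. An excess of smoothness can be detected only while the number of components stays below an explicit multiple of $\log^2n$.

The thresholds are asymptotic and concern a regular grid. They describe what the data can distinguish, not the behaviour of a likelihood optimizer. We have not treated scattered designs or nonstationary kernels, and we treat noise only for $d=1$ and $\alpha>\nu$.

---

# Appendix

Positive constants $c,C$ may depend on fixed parameters. They never depend on $m$, $L$, $K$ or the competing kernel. A quantity is *negligible* if it is $O(e^{-NL})$ for every $N$, where $L=\log m$ unless stated otherwise. We use four published results.

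- **(R)** If $N$ real functions are integrable for a positive measure on a set, some positive measure on that set with at most $N$ atoms gives them the same integrals (Richter, 1957).
- **(MK)** For a Chebyshev system of $2K$ continuous functions on a compact interval, $K$ atoms suffice (Markov–Krein; Karlin and Studden, 1966, Ch. II).
- **(D)** The Laplace transform of a nonzero measure with at most $N$ sign changes has at most $N$ zeros, counted with multiplicity, inside its interval of absolute convergence (Karlin, 1968, Ch. 5).
- **(CW)** If $Z$ is a quadratic polynomial in a Gaussian vector and $\mathbb EZ\ne0$, then $P(|Z|\le\theta|\mathbb EZ|)\le C\sqrt\theta$ with $C$ absolute (Carbery and Wright, 2001).

## Appendix A: Proof of Th. 1

Suppose such points exist. By (R), we may take $F$ to be a finite sum. Strict inequalities at finitely many points survive periodization with a large period. They also survive replacing $e^{-s}$ by $\phi_p(s/p)$ for large $p$, since the latter decreases to $e^{-s}$. So we need only treat the periodic case with $p<\infty$.

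**Step 1: a potential.** For $\gamma>0$ let
$$\Phi=\big((x-\omega)^2+y^2+\gamma^2-2y\gamma\cos\theta\big)^{-p},\qquad V_{\omega,\gamma}(x,y)=\int_0^\pi\Phi\,\sin^{2p-1}\theta\,d\theta.$$
Put $\mathcal L=\partial_x^2+\partial_y^2+(2p/y)\partial_y$. Differentiation gives
$$\sin^{2p-1}\theta\;\mathcal L\Phi=-y^{-2}\partial_\theta(\sin^{2p-1}\theta\;\partial_\theta\Phi).$$
Hence $\mathcal LV_{\omega,\gamma}=0$ away from $(\omega,\pm\gamma)$. The potential is smooth there and even in $y$. On $y=0$ the equation therefore holds with $\mathcal L=\partial_x^2+(1+2p)\partial_y^2$.

By Fatou's lemma, $V_{\omega,\gamma}\to+\infty$ at the *pole* $(\omega,\gamma)$. For $y\ge0$ it is at most $C((x-\omega)^2+(y-\gamma)^2)^{-p}$. On $y=0$ it is a positive multiple of $\phi_p((x-\omega)^2/\gamma^2)$.

Since $2p>1$, we can periodize and combine these potentials. We obtain a function $U$ that is even and $2T$-periodic in $x$, tends to zero as $y\to\infty$, and equals the periodized $F-G$ on $y=0$. Merge coincident poles, and discard those with coefficient zero.

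In $\Omega=[0,T]\times[0,\infty)$, at most $K$ poles lie at locations coming from $G$. Call these *free*. All other poles lie on $x=0$, and $U=+\infty$ at them.

**Step 2: each sign region contains a pole.** Let $D$ be a component of $\Omega\cap\{U>0\}$ with no pole. Then $U$ has a maximum $u>0$ on $D$ and vanishes on the relative boundary of $D$. Choose $Y$ with $U<u/2$ for $y\ge Y$, and $\epsilon>0$ with $\epsilon Y^2<u/2$.

The maximum of $U+\epsilon y^2$ over $\overline D\cap\{y\le Y\}$ is attained in $D\cap\{y<Y\}$. By the reflection symmetries, it is a local maximum in the plane. This contradicts $\mathcal L(U+\epsilon y^2)=\epsilon(2+4p)>0$. The same argument applies to $-U$.

**Step 3: counting regions.** Merge the quadrant $\{x<0,\ y\ge0\}$ with all positive components that meet $x=0$, and call the result $D_*$. This set and the remaining sign components are disjoint and path-connected. Each remaining component contains a free pole.

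Put $\xi_{-1}=-1$. Group the $2K+2$ points $(\xi_i,0)$ into blocks according to the set that contains them. Neighbouring points lie in different blocks. The partition is noncrossing, because disjoint paths in a half-plane cannot join interlaced pairs of boundary points.

Such a partition of $N$ points has at least $(N+1)/2$ blocks, by induction. If the first point is alone in its block, remove it. Otherwise let $j\ge3$ be the next point of its block. The points $2,\dots,j-1$ and the points $j,\dots,N$ share no block, and they contribute at least $(j-1)/2+(N-j+2)/2$ blocks.

So there are at least $K+2$ blocks, and hence at least $K+1$ free poles. This is a contradiction. ∎

## Appendix B: Proof of Th. 2

**Lemma 7.** *Let $F$ be a scale mixture whose measure is carried by an interval $I$ and has more than $K$ support points. For any $0<z_1<\dots<z_{2K}$, there is a scale mixture $G$ with at most $K$ atoms, all in $I$, such that*
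$$\operatorname{sign}(F-G)(r)=\operatorname{sign}\prod_j(z_j-r)\qquad(r>0).$$

*Proof.* Rule (D) also holds for the transform with kernel $\phi_p(ts)$. For $p<\infty$, apply it twice, using
$$\phi_p(ts)=\frac{t^{-p}}{\Gamma(p)}\int_0^\infty x^{p-1}e^{-x/t}e^{-xs}\,dx.$$
Thus the functions $t\mapsto\phi_p(tz_j^2)$ form a Chebyshev system. By (R) and then (MK), some $G$ with at most $K$ atoms in $I$ agrees with $F$ at every $z_j$.

The difference of the mixing measures is nonzero and has at most $2K$ sign changes. So the $z_j$ are the only zeros of $F-G$, and they are simple. Th. 1 excludes the sign pattern that starts negative. ∎

We now prove Th. 2, with $p=\alpha+d/2$. The function $F(r)=f(r\theta)$ is a scale mixture. Completing the square shows that $G(r)=g(r\theta)$ is a $K$-sum.

**Step 1: finitely many frequencies.** Let $\Xi\subset(0,\infty)$ be finite, with more than $2K$ points. By (R), a scale mixture carried by some compact interval $I$ agrees with $F$ on $\Xi$. Consider the scale mixtures carried by $I$ that lie between $F$ and $G$ on $\Xi$. Their measures form a nonempty weakly compact set. Choose one, $F^*$, that minimizes $\sum_\Xi|F^*-G|$.

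Suppose its measure has more than $K$ support points, and put $e=F^*-G$. There are no $\xi_0<\dots<\xi_{2K}$ in $\Xi$ with $(-1)^ie(\xi_i)\le0$ for all $i$. Otherwise, Lemma 7 applied to $F^*$ with interlacing nodes would give a scale mixture $G'$ with $(-1)^i(G'-G)(\xi_i)<0$, contrary to Th. 1. In particular, $e$ does not vanish identically on $\Xi$.

Scan $\Xi$ from left to right, starting with the sign $s=+1$. Whenever $s\,e(\xi)\le0$, place a node and reverse $s$. Put the node at $\xi$ if $e(\xi)=0$, and just to its left otherwise. By the previous paragraph, this uses at most $2K$ nodes. Add nodes to the right of $\Xi$ until there are $2K$.

Lemma 7 now gives $G'$ with $\operatorname{sign}(F^*-G')=\operatorname{sign}e$ on $\Xi$. For small $\epsilon>0$, the mixture $(1-\epsilon)F^*+\epsilon G'$ is admissible and strictly closer to $G$. This contradiction shows that $F^*$ consists of at most $K$ atoms.

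**Step 2: all frequencies.** Let $\Xi$ increase to a dense subset of $(0,\infty)$. Each term $w\phi_p(tr^2)$ of $F^*$ stays bounded at every point of that subset. Along a subsequence, it converges locally uniformly to a term of the same form, to a nonnegative constant, or (if $p<\infty$) to a nonnegative multiple of $r^{-2p}$.

The limiting sum lies between $F$ and $G$ everywhere, so it is integrable against $r^{d-1}dr$. Since $2p>d$, limits of the last two kinds vanish. This gives $k^*$.

For the final assertion, write the loss in polar coordinates. Choose a direction $\theta$ whose radial integral is at most the average, and use the isotropy of $k^*$. ∎

## Appendix C: Two Lemmas on Scale Mixtures

Fix $0<q<p\le\infty$ with $p>1/2$. Let $a=\pi/2$ if $p<\infty$, and $a=\pi/4$ otherwise. For $0<\operatorname{Re}z<p$,
$$\int_0^\infty\phi_p(tr^2)\,t^{z-1}dt=\mathcal M(z)\,r^{-2z},\qquad
\mathcal M(z)=\begin{cases}\Gamma(z)\Gamma(p-z)/\Gamma(p),&p<\infty,\\ \Gamma(z),&p=\infty.\end{cases}\tag{2}$$

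We will apply the lemmas with $r=(1+|\xi|^2)^{1/2}$, for which $r^{-2q}$ is proportional to a Matérn spectral density. Then $\phi_p(tr^2)=\phi_p(t)\phi_p(t'|\xi|^2)$ for some $0<t'\le t$. So a scale mixture in $r$ is a scale mixture in $|\xi|$ with the same number of atoms.

Let $\lambda:[0,1]\to[0,\infty)$ be continuous, and extend it to $\mathbb R$ by its endpoint values. Put
$$\kappa_*=\frac1{2\pi a}\int_0^1\lambda(x)\,dx.$$
In this appendix $L$ is any large parameter. The first lemma uses clustered nodes in the manner of Newman (1964); see also Trefethen et al. (2021).

**Lemma 8.** *For $\kappa>\kappa_*$ there is $\eta>0$ with the following property. Put $t_0=e^{-2(1+\eta)L}$ and*
$$F(r)=\mathcal M(q)^{-1}\int_{t_0}^\infty\phi_p(tr^2)t^{q-1}dt.$$
*For large $L$, some scale mixture $G$ with at most $\kappa L^2$ atoms satisfies*
$$|F-G|(e^v)\le e^{-2qv}\,e^{-L\lambda(v/L)-\eta L}\qquad\text{for all }v\ge0.$$

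*Proof.* Choose $b<a$ and $\eta>0$ with $\int_{-\eta}^{1+3\eta}(\lambda+2\eta)<2\pi b\kappa$. Fill $[-\eta L,(1+3\eta)L]$ with nodes $v_j$, so that consecutive nodes enclose unit mass for the density
$$L(\lambda(v/L)+2\eta)/(\pi b).$$
Dropping the last node if necessary, their number is $2K\le2\kappa L^2$. Take $G$ from Lemma 7, with $z_j=e^{v_j}$ and $I=[t_0,\infty)$.

Outside $[z_1,z_{2K}]$ we have $G\le F\le r^{-2q}$. On $[z_j,z_{j+1}]$ we have $G(r)\le G(z_j)=F(z_j)$. The gaps $v_{j+1}-v_j$ are $O(1/L)$, so $G(r)\le Cr^{-2q}$ for all $r>0$.

**Case 1: $0\le v\le(1+2\eta)L$.** For $|\arg r|\le b$ we have $|\phi_p(tr^2)|\le C\phi_p(ct|r|^2)$. Hence $H(v)=e^{2qv}(F-G)(e^v)$ is holomorphic and bounded by $C$ on $|\operatorname{Im}v|<b$. Dividing out its zeros gives
$$|H(v)|\le C\prod_j\Big|\tanh\frac{\pi(v-v_j)}{4b}\Big|.$$
The function $-\log|\tanh(\pi u/4b)|$ decreases in $|u|$ and has integral $\pi b$ over $\mathbb R$. Within distance $\sqrt L$ of $v$, the node density is constant up to a factor $1+o(1)$. Comparing the sum over these nodes with the integral gives, uniformly in $v$,
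$$\log|H(v)|\le-(1-o(1))L(\lambda(v/L)+2\eta).$$

**Case 2: $v\ge(1+2\eta)L$.** Here $w:=1/(t_0r^2)\le e^{-2\eta L}$, where $r=e^v$. If $p=\infty$, it is enough to note that
$$(F+G)(r)\le e^{-3t_0r^2/4}(F+G)(r/2).$$

If $p<\infty$, then $r^{2p}\phi_p(tr^2)=(t+t_0w)^{-p}$. For $t\ge t_0$ and complex $|w|\le1/2$, we have $|t+t_0w|\ge(t+t_0)/4$. So $r^{2p}(F-G)$ is a holomorphic function of $w$ on this disc, bounded by
$$4^pt_0^{-p}(F+G)(t_0^{-1/2})\le e^{CL}.$$
It has at least $L$ zeros in $(0,e^{-2\eta L}]$. Dividing them out bounds it on that interval by $e^{CL}(4e^{-2\eta L})^L$, which is negligible. Since $r^{-2p}\le r^{-2q}$, the lemma follows. ∎

**Lemma 9.** *For $0<\kappa<\kappa_*$ there is $\eta>0$ such that, for large $L$ and $K=\lfloor\kappa L^2\rfloor$, some $R:\mathbb R\to[-1,1]$ has these properties.*

1. *$r^{-2q}(1+R(\log r))$ is a scale mixture.*
2. *$\sup_{v\ge L}|R(v)|$ is negligible.*
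3. *There are disjoint intervals $J_0<\dots<J_{2K}$ in $[\eta L,L]$, of length comparable to $1/L$, such that*
$$(-1)^{i+1}R(v)\ge e^{-L\lambda(v/L)+\eta L}\qquad(v\in J_i).$$

*Proof.* Approximate $\lambda$ from below by a step function. This gives $b>a$, $\eta>0$, finitely many disjoint closed intervals $B_l\subset[\eta,1-\eta]$, and numbers $\theta_l>0$, such that
$$b\theta_l+3\eta\le\lambda\ \text{ on }B_l,\qquad\sum_l|B_l|\theta_l>2\pi\kappa.$$
Let $\chi_l$ be the indicator of $LB_l$ convolved with the standard Gaussian density. Put
$$R(v)=\sum_le^{-(b\theta_l+\eta)L}\chi_l(v)\cos(L\theta_lv).$$
Property 2 follows from the Gaussian tail.

On $LB_l$ we have $\chi_l\ge1/3$, and the other $\chi_{l'}$ are negligible. Together, these blocks contain $L^2\sum_l|B_l|\theta_l/2\pi-O(1)\ge K+1$ full periods of the cosines. In each period, take an interval where the cosine is at most $-1/2$, followed by one where it is at least $1/2$. This gives property 3.

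Write $R(v)=\int\hat R(y)e^{iyv}dy$. Since $|\hat\chi_l(y)|\le Le^{-y^2/2}$,
$$\int|\hat R(y)|e^{b|y|}dy\le CLe^{-\eta L}.$$
Stirling's formula gives $|\mathcal M(q-iy/2)|^{-1}\le Ce^{b|y|}$. By Eq. (2), the function in property 1 has mixing density
$$t^{q-1}\Big[\frac1{\mathcal M(q)}+\int\frac{\hat R(y)\,t^{-iy/2}}{\mathcal M(q-iy/2)}\,dy\Big].$$
The integral is real and is $O(Le^{-\eta L})$ uniformly in $t$. The density is therefore positive for large $L$. ∎

## Appendix D: Proof of Th. 3

Take $L=\log m$ and $\lambda(x)=dx/2$, so that $\kappa_*L^2=c_\alpha\log^2n/d$. Let $f$ and $f_1$ be the spectral densities of $h_\nu$ on $\mathbb R^d$ and on $\mathbb R$. Write $u^{\rm per}$ for the periodization of $u$ with period $2\pi m$ in each coordinate. On the cell $\mathcal C=[-\pi m,\pi m]^d$, $f^{\rm per}$ is comparable to $(1+|\xi|)^{-2\nu-d}$.

### Insufficiency

**Step 1: every kernel misses some frequency band.** Apply Lemma 9 with $q=\nu+1/2$, $p=\alpha+1/2$ and $\kappa=(1-\varepsilon)\kappa_*$. Then $f^\sharp=f_1\,(1+R(\log r))$ is a scale mixture, where $r=(1+\xi^2)^{1/2}$.

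The set $\{\xi>0:\log r\in J_i\}$ is an interval in $(0,m]$. Its centre $\xi_i$ is at least $m^\eta/2$, and its length is comparable to $\xi_i/L$. Let $\beta_i$ be a fixed smooth bump, rescaled to this interval and extended evenly. Put
$$\Lambda_i(u)=\int\beta_i^2\,u^{\rm per},\qquad s_i=\xi_i^{-2\nu-d/2}.$$
Property 3 controls the main term of the periodization, and property 2 makes the other terms negligible. For large $m$,
$$(-1)^{i+1}\Lambda_i(f^\sharp-f_1)\ge c\,s_im^\eta/L>2s_im^{\eta/2}.\tag{3}$$

Restrict any $k\in\mathcal G_K(\alpha)$ to the first coordinate axis. Its spectral density $g_1$ on that axis is a $K$-sum. We claim that
$$|\Lambda_i(g_1-f_1)|>2s_im^{\eta/2}\quad\text{for some }i.\tag{4}$$
Otherwise Eq. (3) gives $(-1)^i\Lambda_i(f^\sharp-g_1)<0$ for every $i$. The $i$th band then contains a point where $(-1)^i(f^\sharp-g_1)^{\rm per}<0$, contrary to Th. 1.

**Step 2: estimating the power in each band.** Let $\tilde\beta_i(\xi)=\sum_{|l|\le m/4}c_{il}\cos(l\xi/m)$ be the Fourier partial sum of $\beta_i^{\rm per}$, with $c_{i,-l}=c_{il}$. Integration by parts gives $|c_{il}|\le C_N(\xi_i|l|/(Lm))^{-N}$ for every $N$. So $\tilde\beta_i-\beta_i^{\rm per}$ is uniformly negligible.

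Put $Y_i(x)=\sum_lc_{il}X(x+le_1/m)$. This can be computed from the data at $n/2$ or more grid points. Let $Q_i$ be the average of $Y_i^2$ over those points. If $k(0)\le m$, then under $P_k$ the difference $\mathbb EQ_i-\Lambda_i(g_1)$ is negligible.

Under $P_{h_\nu}$, the Gaussian fourth moment formula and Parseval's identity give
$$\operatorname{Var}Q_i\le\frac4n\sum_{z\in m^{-1}\mathbb Z^d}\operatorname{Cov}(Y_i(0),Y_i(z))^2
=4(2\pi)^d\int_{\mathcal C}\tilde\beta_i(e_1^T\xi)^4f^{\rm per}(\xi)^2d\xi\le Cs_i^2.\tag{5}$$

**Step 3: the test.** Fix a grid point $x_0$. Let $E_n$ be the event that
$$|X(x_0)|\le m^{1/4}\quad\text{and}\quad|Q_i-\Lambda_i(f_1)|\le s_im^{\eta/4}\ \text{ for all }i.$$
There are $O(L^2)$ bands, so Chebyshev's inequality gives $P_{h_\nu}(E_n)\to1$.

If $k(0)>m$, then $P_k(E_n)\le m^{-1/4}$. Otherwise apply (CW) to $Q_i-\Lambda_i(f_1)$, with $i$ from Eq. (4). This gives $P_k(E_n)\le Cm^{-\eta/8}$.

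### Sufficiency

Let $\Sigma[u]$ be the matrix with entries $\int e^{i\xi^T(x-y)}u(\xi)d\xi$, indexed by grid points, and put $\Sigma=\Sigma[f]$. Restricting the integral to $\mathcal C$ and using Parseval's identity gives
$$\Sigma\succeq c\,m^{-2\nu}I.\tag{6}$$
By the Gaussian Kullback–Leibler formula and Pinsker's inequality, it suffices to find a kernel whose covariance matrix $\Sigma'$ satisfies
$$\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\to0.\tag{7}$$
By Eq. (6), entrywise errors of size $o(m^{-2\nu-d})$ do not affect this.

**Step 1: the kernel.** Apply Lemma 8 with $q=\nu+d/2$, $p=\alpha+d/2$ and $\kappa=(1+\varepsilon/2)\kappa_*$. Write $f=c_0r^{-2q}$, where $r=(1+|\xi|^2)^{1/2}$. Then $c_0G$ is the spectral density of a kernel of the form (1) with at most $\kappa L^2$ components.

The omitted density $f-c_0F$ corresponds to a mixture of kernels $h_\alpha(\gamma\tau)$ with $\gamma\ge m^{1+\eta}$ and total variance at most one. Replace it by a single component with $\gamma=m^{1+\eta}$ and the same variance. Both kernels are negligible at all nonzero grid lags. It remains to bound the contribution of $c_0(F-G)$ to Eq. (7).

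**Step 2: the error.** Put $J=\lfloor L\rfloor$. Let $S_j=\{e^j\le r<e^{j+1}\}$ for $0\le j<J$, and $S_J=\{r\ge e^J\}$. Define
$$M_j=\Sigma^{-1/2}\Sigma[f1_{S_j}]\Sigma^{-1/2},\qquad 0\preceq M_j\preceq I.$$
We claim that
$$\|M_j\|_F^2\le\operatorname{tr}M_j\le Ce^{jd}.\tag{8}$$
For $j=J$, this holds because the trace is at most $n$.

For $j<J$, let $\Pi$ range over the nonzero sums $\sum_xc_xe^{i\xi^Tx}$ indexed by the grid. Then
$$\operatorname{tr}M_j=\int_{S_j}f(\xi)\sup_\Pi\frac{|\Pi(\xi)|^2}{\int|\Pi|^2f}\,d\xi.$$
Fix a Schwartz function $\psi$ whose Fourier transform equals one on $[0,1]^d$, so that $\Pi=\Pi*\psi$. By Cauchy–Schwarz, the supremum is at most
$$\int\frac{|\psi(\xi-\zeta)|^2}{f(\zeta)}\,d\zeta\le\frac C{f(\xi)}.$$
This proves Eq. (8).

On $S_j$, Lemma 8 gives $c_0|F-G|\le\delta_jf$ with $\delta_j=Cm^{-\eta}e^{-L\lambda(j/L)}$. The contribution $B_j$ of $S_j$ to the matrix in Eq. (7) thus satisfies $-\delta_jM_j\preceq B_j\preceq\delta_jM_j$. Since $\operatorname{tr}[(\delta_jM_j-B_j)(\delta_jM_j+B_j)]\ge0$,
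$$\|B_j\|_F\le\delta_j\|M_j\|_F\le Cm^{-\eta}.$$
The sum over $j$ is $O(Lm^{-\eta})$, which proves Eq. (7). ∎

## Appendix E: Proof of Prop. 4

Follow Appendix D with $\lambda(x)=\min\{x/2,\,1-(2\nu+\frac12)x\}_+$. Noise adds $\varsigma^2/(2\pi m)$ to every periodized spectral density.

For insufficiency, take $s_i=\max\{\xi_i^{-2\nu-1/2},\,\xi_i^{1/2}/m\}$. Since $|R|\le1$, property 3 forces $\lambda(v/L)>0$ on $J_i$. So $s_i$ is comparable to $e^{-2\nu v-L\lambda(v/L)}$ there, and Eqs. (3) and (4) hold. Subtract the known mean contribution of the noise from $Q_i$. Eq. (5) becomes
$$\operatorname{Var}Q_i\le C(\xi_i^{-4\nu-1}+\xi_im^{-2})\le Cs_i^2,$$
and the same test applies.

For sufficiency, use $\Sigma=\Sigma[f]+\varsigma^2I$. Eq. (8) still holds, because $\Sigma$ has increased. In addition,
$$\|M_j\|\le2\pi m\varsigma^{-2}\sup(f1_{S_j})^{\rm per}\le Cme^{-(2\nu+1)j},\qquad
\operatorname{tr}M_j\le m\varsigma^{-2}\int_{S_j}f\le Cme^{-2\nu j}.$$
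Together with $\|M_j\|_F^2\le\|M_j\|\operatorname{tr}M_j$, these bounds give $\|M_j\|_F\le Ce^{L\lambda(j/L)}$. Again $\|B_j\|_F\le Cm^{-\eta}$.

The threshold is therefore $\kappa_*L^2=4c_\alpha\log^2n\int_0^1\lambda$. For $\nu\ge1/4$, the graph of $\lambda$ is a triangle with base $2/(4\nu+1)$ and height $1/(4\nu+2)$. ∎

## Appendix F: Proof of Prop. 5

Take $L=\log(1/\delta)/(2\nu)$, $\lambda(x)=2\nu(1-x)$, $q=\nu+1/2$ and $p=\alpha+1/2$. Then $\kappa_*L^2=c_\alpha\nu^{-1}\log^2(1/\delta)$.

For $\kappa>\kappa_*$, Lemma 8 gives $\int_{\mathbb R}|F-G|\,d\xi\le CL\delta e^{-\eta L}$. The omitted part has mass at most $Ct_0^\nu=o(\delta)$. So a kernel of the form (1) with $\kappa L^2$ components is within $\delta$ of $h_\nu$ on a line through the origin. Both kernels are radial, so the bound holds on $\mathbb R^d$.

For $\kappa<\kappa_*$, build $f^\sharp$ and $\beta_i$ from Lemma 9 as in Appendix D, without periodizing. Then
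$$(-1)^{i+1}\int\beta_i^2(f^\sharp-f_1)\ge c\,\delta e^{\eta L}/L.$$
Suppose that $K\le\kappa L^2$ and $|k-h_\nu|\le\delta$ on the unit ball. Then $|k|\le k(0)\le2$ everywhere. The Fourier transform of $\beta_i^2$ has $L^1$ norm at most $C$, and negligible mass outside $[-1,1]$. Hence $|\int\beta_i^2(g_1-f_1)|\le C\delta$. So $f^\sharp-g_1$ alternates in sign over the bands, starting negative, contrary to Th. 1. ∎

## Appendix G: Proof of Th. 6

### Insufficiency

**Step 1: small increments force narrow components.** Fix an integer $s>\nu$. Let $\Delta_l$ be the $s$th forward difference of $X$ along axis $l$, with step $1/m$, at the first grid point $x_0$. Under $P_{h_\nu}$,
$$\operatorname{Var}\Delta_l=\int\Big(2\sin\frac\xi{2m}\Big)^{2s}f_1(\xi)d\xi\le Cm^{-2\nu}.$$

Under $P_k$, put $\gamma=|A_je_l|$. Component $j$ contributes to this variance a constant multiple of
$$\sigma_j^2\int\sin^{2s}\Big(\frac{\omega_j^Te_l+\gamma\zeta}{2m}\Big)(1+\zeta^2)^{-\alpha-1/2}d\zeta.$$
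With $u=m/\min(1,\gamma)$, the interval $[u,(1+2\pi)u]$ contains at least one period of the first factor. The integral is thus at least $cu^{-2\alpha}$. Therefore
$$V:=\sum_j\sigma_j^2\min(1,\|A_j\|)^{2\alpha}\le Cm^{2\alpha}\sum_l\operatorname{Var}\Delta_l.\tag{9}$$

**Step 2: narrow components are nearly of finite rank.** Under $P_k$ we can write
$$X(x)=\sum_j\sigma_j\big[Z_j(A_jx)\cos(\omega_j^Tx)+Z_j'(A_jx)\sin(\omega_j^Tx)\big],$$
where the fields $Z_j,Z_j'$ are independent with kernel $h_\alpha$. Reduce each $\omega_j$ modulo $2\pi m\mathbb Z^d$ and round it to $m^{-\nu-1}\mathbb Z^d$. If $k(0)\le m$, this costs mean square error $O(m^{-2\nu})$ at each grid point.

If $\|A_j\|>1$, discard component $j$. Otherwise use the spectral representations of $Z_j$ and $Z_j'$. Replace $e^{i\zeta^TA_jx}$ by its Taylor polynomial of degree $s-1$ when $\|A_j\||\zeta|\le1$, and by zero elsewhere. On the unit cube, the mean square error is at most
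$$C\int\min(1,\|A_j\||\zeta|)^{2s}(1+|\zeta|^2)^{-\alpha-d/2}d\zeta\le C\|A_j\|^{2\alpha}.$$

So at each grid point, $X$ is within mean square error $C(V+m^{-2\nu})$ of a random element of
$$W=\operatorname{span}\{x^\beta\cos(\omega_j^Tx),\ x^\beta\sin(\omega_j^Tx):|\beta|<s,\ j\le K\}.$$
With rounded frequencies there are at most $e^{CKL}$ such spaces, each of dimension at most $CK$.

**Step 3: the test.** Put $m_1=\lceil m^{1-\alpha/\nu-\varepsilon/2}\rceil$, so that $KL=o(m_1^d)$. Take a subgrid of $m_1^d$ points with spacing $\lfloor m/m_1\rfloor/m$. Let $D$ be the least mean squared residual on this subgrid, over all fits of $X$ from all the spaces $W$.

Under $P_{h_\nu}$, the argument for Eq. (6) bounds the subgrid covariance below by $cm_1^{-2\nu}I$. For each $W$, the residual sum of squares thus stochastically dominates $cm_1^{-2\nu}$ times a $\chi^2$ variable with at least $m_1^d/2$ degrees of freedom. A union bound gives
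$$P_{h_\nu}(D\le m_1^{-2\nu}/L)\le e^{CKL-cm_1^d}\to0.$$

Let $E_n$ be the event that
$$|X(x_0)|\le m^{1/4},\qquad\max_l|\Delta_l|\le Lm^{-\nu},\qquad D>m_1^{-2\nu}/L.$$
Then $P_{h_\nu}(E_n)\to1$. Under $P_k$ there are three cases.

- If $k(0)>m$, then $P_k(E_n)\le m^{-1/4}$.
- If some $\operatorname{Var}\Delta_l>L^4m^{-2\nu}$, then $P_k(E_n)\le1/L$.
- Otherwise Eq. (9) and Step 2 give $\mathbb ED\le CL^4m^{2\alpha-2\nu}$. Markov's inequality then gives $P_k(E_n)\le CL^5m^{-\varepsilon\nu}$.

### Sufficiency

**Step 1: a positive deconvolution.** We work with functions of period $2\pi m$ in each coordinate. Put $\langle\xi\rangle=1+\operatorname{dist}(\xi,2\pi m\mathbb Z^d)$ and
$$\|w\|_N=\max_{|\beta|\le N}\sup_\xi\,\langle\xi\rangle^{2\nu+d+|\beta|}|\partial^\beta w(\xi)|.$$
We have $\|f^{\rm per}\|_N\le C_N$ and $f^{\rm per}\ge c\langle\xi\rangle^{-2\nu-d}$.

Let $\rho$ range over the powers of two in $[1,m]$. Take a smooth, even, nonnegative, periodic partition of unity $(\chi_\rho)$. We require that $\langle\xi\rangle$ be comparable to $\rho$ on the support of $\chi_\rho$, and that $|\partial^\beta\chi_\rho|\le C_\beta\rho^{-|\beta|}$.

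Let $\pi_\gamma$ be the spectral density of $h_\alpha(\gamma\tau)$. With $\eta=\varepsilon/2$, define
$$\gamma_\rho=m^{1-\eta}(\rho/m)^{\nu/\alpha}\le m^{-\eta}\rho,\qquad\mathcal Tw=\sum_\rho\pi_{\gamma_\rho}*(\chi_\rho w).$$
We claim that, with $\alpha'=\min(\alpha,1)$,
$$\|(I-\mathcal T)w\|_N\le C_NLm^{-\eta\alpha'}\|w\|_{N+1}.\tag{10}$$

To see this, fix $\rho$, and put $u=\chi_\rho w$ and $\gamma=\gamma_\rho$. Let $C_0$ be a large constant. Where $\langle\xi\rangle\le C_0\rho$, use
$$|\partial^\beta(u-\pi_\gamma*u)|\le C\|w\|_{N+1}\,\rho^{-2\nu-d-|\beta|}\int\min(1,|\zeta|/\rho)\,\pi_\gamma(\zeta)d\zeta.$$
The last integral is at most $C(\gamma/\rho)^{\alpha'}\le Cm^{-\eta\alpha'}$.

Where $\langle\xi\rangle>C_0\rho$, the function $u$ vanishes. We have $|\partial^\beta\pi_\gamma(\zeta)|\le C\gamma^{2\alpha}|\zeta|^{-2\alpha-d-|\beta|}$ and $\int_{\mathcal C}|u|\le C\|w\|_0\rho^{-2\nu}$. Hence
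$$|\partial^\beta(\pi_\gamma*u)(\xi)|\le C\|w\|_0\,\rho^{-2\nu}\gamma^{2\alpha}\langle\xi\rangle^{-2\alpha-d-|\beta|}\le C\|w\|_0\,m^{-2\alpha\eta}\langle\xi\rangle^{-2\nu-d-|\beta|}.$$
The last step uses $\rho^{-2\nu}\gamma^{2\alpha}=m^{2\alpha-2\nu-2\alpha\eta}$ and $\langle\xi\rangle\le Cm$. Summing over the $O(L)$ values of $\rho$ proves Eq. (10).

For a large fixed $N$, put $w=\sum_{i<N}(I-\mathcal T)^if^{\rm per}$. By Eq. (10), $\|w-f^{\rm per}\|_0\to0$, so $0<w\le2f^{\rm per}$ for large $m$. Also $f^{\rm per}-\mathcal Tw=(I-\mathcal T)^Nf^{\rm per}$. Taking Fourier coefficients, we get at every grid lag $\tau$
$$h_\nu(\tau)=\sum_\rho h_\alpha(\gamma_\rho\tau)\int_{\mathcal C}\cos(\xi^T\tau)\,\chi_\rho(\xi)w(\xi)\,d\xi+o(m^{-2\nu-d}).\tag{11}$$

**Step 2: discretization.** We use local moment matching, as in Ma et al. (2024). Cover the support of $\chi_\rho$ in $\mathcal C$ by $O((\rho/\ell_\rho)^d)$ disjoint cubes of side $\ell_\rho=\max(1,\gamma_\rho)$. On each cube, (R) replaces $\chi_\rho w\,d\xi$ by a positive measure with $O(L^{3d})$ atoms and the same moments up to degree $\lceil L^3\rceil$.

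This changes Eq. (11) by a negligible amount. If $\ell_\rho|\tau|\le L^2$, the Taylor remainder of the cosine on each cube is at most $(C/L)^{L^3}$. Otherwise $\ell_\rho=\gamma_\rho$, because $|\tau|\le\sqrt d$, and then $h_\alpha(\gamma_\rho\tau)$ is negligible. By Eq. (6), the resulting kernel satisfies Eq. (7).

Finally, $\rho/\ell_\rho=\min(\rho,\rho/\gamma_\rho)$. If $\rho>m^{1-\alpha/\nu}$, then
$$\rho/\gamma_\rho=m^\eta(m/\rho)^{\nu/\alpha-1}\le m^{1-\alpha/\nu+\eta}.$$
So $\rho/\ell_\rho\le m^{1-\alpha/\nu+\eta}$ for every $\rho$. The number of components is $O(L^{3d+1}n^{1-\alpha/\nu+\eta})$, which is at most $n^{1-\alpha/\nu+\varepsilon}$ for large $n$. ∎
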